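# Failure of Directional Differentiability and Strong Stationarity for the Mosolov Problem at Certain Hölder Continuous Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mosolov problem is the variational inequality of the second kind that describes Bingham flow through a pipe. Directional differentiability of its solution map and strong stationarity for its optimal control have been established under hypotheses on the geometry of the flow. We show that these hypotheses cannot simply be dropped. On the unit disc, we modify any constant load above the yield threshold inside an arbitrarily thin annulus and obtain two loads that are Hölder continuous with every exponent less than one. At the first, the flow rate has no left derivative with respect to a uniform change of the load. The second is the unique global minimizer of a control problem with a convex, continuously differentiable objective and no control constraints, yet it violates the strong stationarity system. For another objective, it satisfies that system although a descent direction exists. No such failure is claimed for Lipschitz or $H^1$-loads.

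**Mathematics Subject Classification (2020).** 49J40, 49K40, 49K20, 35J87, 76A05.

**Keywords.** Variational Inequalities of the Second Kind, Bingham Flow, Sensitivity Analysis, Strong Stationarity, Lavrentiev Phenomenon.

## 1. Introduction

Strong stationarity conditions for the optimal control of a variational inequality (VI) are usually derived from the directional derivative of its solution map. For the obstacle problem, Mignot [10] showed that this derivative exists at every load. Christof, Meyer, Schweizer and Turek [3] placed his derivation of optimality conditions in an abstract framework and applied it to several VIs of the second kind. The most delicate of their examples is the Mosolov problem [11], in which the nonsmooth term is the total variation of a function of two variables.

For this example, they rely on a differentiability theorem of Christof [2]. Besides $C^{1,1}$-regularity of the state, it requires hypotheses on the rigid zones and on the normalized gradient of the flow. The authors of [3] point out that the latter are hard to check. Neither the formula for the derivative nor the stationarity system refers to these hypotheses, and the discretized problem is directionally differentiable without them [5]. One may therefore ask whether the results of [2, 3] hold at every control in $L^2$, or at least at every control with a regular state.

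We answer this question in the negative. The domain is the unit disc, and the starting point is the Poiseuille flow driven by a constant load above the yield threshold. We construct two loads that are arbitrarily close to this constant in any prescribed $L^q$ with $q<\infty$. They belong to $C^{0,\gamma}$, and their states to $C^{2,\gamma}$, for all $\gamma<1$.

- At the first load, the solution map is not directionally differentiable, not even weakly. The difference quotients of the flow rate already fail to converge when the load is lowered uniformly (Theorem 5.2).
- At the second load, the stationarity system of [3] is not necessary for global optimality, for a suitable convex $C^1$-objective. For a suitable linear-quadratic objective, the system holds but does not exclude first-order descent (Theorem 5.3).

The construction inserts a hierarchy of thin rectangles in which the shear rate is very small. Some of them act as one-way valves, and others act as bars that link the valves. As the size of a perturbation decreases, the bars of a given level first become rigid and the valves of that level then open. In the first example, these two effects alternate indefinitely. In the second, the valves form a barrier at all small scales. This barrier lies on a null set and is invisible to the formula for the derivative.

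Metric projections without directional derivatives were constructed by Kruskal [7] and Shapiro [13], using convex sets designed for the purpose. Here the functional is prescribed and only the load can be chosen. The counterexamples to strong stationarity in [9, 14] exploit restrictions on the controls, which are absent here. We study difference quotients through second-order difference quotients of the energy, as in [2, 4]. The idea of hiding an obstruction on a Cantor set is borrowed from work on the Lavrentiev phenomenon [1, 6]. We are not aware of an earlier published example of either failure for the planar Mosolov problem with a square-integrable load.

**Notation**

Throughout, $\Omega\subset\mathbb R^2$ is the open unit disc and $r=|x|$. We equip $H_0^1(\Omega)$ with the scalar product $(v,w):=\int_\Omega\nabla v\cdot\nabla w\,dx$ and the associated norm $\|\cdot\|$. The dual norm on $H^{-1}(\Omega)$ is $\|\cdot\|_*$. Note that $\|u\|_*\le\|u\|_{L^2}$. The canonical basis of $\mathbb R^2$ is $e_1,e_2$, and $(a,b)^\perp=(b,-a)$.

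## 2. The Mosolov Problem and Its Stationarity System

For $u\in H^{-1}(\Omega)$, let $y=S(u)\in H_0^1(\Omega)$ be the unique solution of

$$
\int_\Omega\nabla y\cdot\nabla(v-y)\,dx+\int_\Omega|\nabla v|\,dx-\int_\Omega|\nabla y|\,dx\ge\langle u,v-y\rangle\quad\forall v\in H_0^1(\Omega).\tag{2.1}
$$

The *flow rate* is $Q(u):=\int_\Omega S(u)\,dx$. By the sum and chain rules for convex subdifferentials, $y=S(u)$ holds if and only if there is a field $\lambda\in L^\infty(\Omega;\mathbb R^2)$ with

$$
|\lambda|\le1,\qquad\lambda\cdot\nabla y=|\nabla y|\ \text{ a.e.},\qquad u=-\Delta y-\operatorname{div}\lambda.\tag{2.2}
$$

Following [3, Section 3.4], we set

$$
T_y(v,w):=\int_{\{\nabla y\ne0\}}\frac{(\lambda^\perp\cdot\nabla v)(\lambda^\perp\cdot\nabla w)}{|\nabla y|}\,dx,\qquad V_y:=\{v\in H_0^1(\Omega):T_y(v,v)<\infty\}.
$$

The space $V_y$ is a Hilbert space with the scalar product $\langle A(y)v,w\rangle:=(v,w)+T_y(v,w)$. It contains the closed convex cone

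$$
\mathcal K(y):=\{v\in V_y:|\nabla v|=\lambda\cdot\nabla v\text{ a.e. in }\{\nabla y=0\}\}.
$$

Under the hypotheses of [3, Proposition 3.11], the derivative $S'(u;h)$ exists and is the solution $w$ of

$$
w\in\mathcal K(y),\qquad\langle A(y)w-h,v-w\rangle\ge0\quad\forall v\in\mathcal K(y).\tag{2.3}
$$

Given a Fréchet-differentiable $J:H_0^1(\Omega)\times L^2(\Omega)\to\mathbb R$, consider

$$
\min_{u\in L^2(\Omega)}\ f(u):=J(S(u),u).\tag{P}
$$

The strong stationarity system at $\bar u$, with $\bar y=S(\bar u)$, asks for $p\in V_{\bar y}$ and $\mu\in V_{\bar y}^*$ such that

$$
\begin{gathered}
p+\partial_uJ(\bar y,\bar u)=0,\qquad A(\bar y)p+\mu=\partial_yJ(\bar y,\bar u),\\
p\in\mathcal K(\bar y),\qquad\langle\mu,v\rangle\ge0\quad\forall v\in\mathcal K(\bar y).
\end{gathered}\tag{2.4}
$$

Under the same hypotheses, (2.4) is necessary for local optimality and implies $f'(\bar u;h)\ge0$ for all $h$ [3, Theorem 3.13]. Our proofs do not use these two results. They rest on the following description of the difference quotients.

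**Lemma 2.1.** *Let $(u,y,\lambda)$ satisfy (2.2). For $t>0$, define*

$$
\mathcal E_t(v):=\frac1{t^2}\int_\Omega|\nabla y+t\nabla v|-\lambda\cdot(\nabla y+t\nabla v)\,dx.
$$

*Then, for $h\in H^{-1}(\Omega)$, the quotient $v_t:=(S(u+th)-y)/t$ minimizes*

$$
\tfrac12\|v\|^2+\mathcal E_t(v)-\langle h,v\rangle\tag{2.5}
$$

*over $H_0^1(\Omega)$, and*

$$
\|v_t\|^2+\mathcal E_t(v_t)\le\langle h,v_t\rangle\le\|h\|_*^2.\tag{2.6}
$$

*Proof.* The state $S(u+th)$ minimizes $\frac12\|w\|^2+\int_\Omega|\nabla w|\,dx-\langle u+th,w\rangle$. Insert $w=y+tv$ and use (2.2). Up to an additive constant, this gives $t^2$ times (2.5). Testing the VI for this convex minimization problem with $v=0$ gives the first inequality in (2.6), since $\mathcal E_t(0)=0$. The integrand of $\mathcal E_t$ is nonnegative, so $\|v_t\|\le\|h\|_*$, which gives the second. $\square$

## 3. Construction of the Loads

**Assumption 3.1 (Choice of Parameters).** *The parameters are fixed in the following order.*

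- *A constant load $\kappa>2$ is given, and $r_c:=2/\kappa$.*
- *A number $0<\delta<\frac13\min\{r_c,1-r_c\}$ is given. We set $r_0:=r_c-\delta$ and $L:=\log(1+\delta/r_c)<1$.*
- *The number $\ell_0$ is a negative integer power of $2$, sufficiently small in terms of $\kappa$ and $\delta$.*
- *The number $b_0>0$ is sufficiently small in terms of $\kappa,\delta,\ell_0$, and $L/b_0$ is an integer. In particular, $a_0:=(b_0/\ell_0)^2\le\delta$.*

Unless stated otherwise, constants $c,C>0$ depend only on $\kappa$, $\delta$ and the choice of cut-off profiles. They do not depend on $\ell_0$, $b_0$, $t$, or the level of the construction.

### 3.1. A Modified Poiseuille Flow

Choose smooth functions $\chi_0,\chi_1,\chi_2:[0,1]\to[0,1]$ with $|\chi_i'|\le10/\delta$ such that

- $\chi_0=0$ on $[0,r_c-2\delta]$, $\chi_0<1$ on $[0,r_0)$, and $\chi_0=1$ on $[r_0,1]$;
- $\chi_1$ is positive exactly on $(r_0,r_c+2\delta)$, and $\chi_1=1$ on $[r_c,r_c+\delta]$;
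- $\chi_2=0$ on $[0,r_c+\delta]$, and $\chi_2=1$ on $[r_c+2\delta,1]$.

Define

$$
\alpha(r):=\frac{a_0\chi_1(r)}r+\chi_2(r)\Big(\frac r{r_c}-1\Big),\qquad\Lambda(r):=\chi_0(r)+(1-\chi_0(r))\frac r{r_c},
$$

$$
y^\circ:=\int_r^1\alpha(\varrho)\,d\varrho,\qquad\lambda^\circ:=-\Lambda(r)\frac xr,\qquad u^\circ:=\frac1r\big(r(\alpha+\Lambda)\big)'.
$$

These three functions are smooth and satisfy (2.2). On the plug $\Omega_0:=\{r<r_0\}$, we have $\nabla y^\circ=0$ and $|\lambda^\circ|<1$, whereas $\alpha>0$ on $(r_0,1]$. Where $|r-r_c|\ge2\delta$, we have $\alpha+\Lambda=r/r_c$ and hence $u^\circ=\kappa$. Since $a_0\le\delta$, the function $u^\circ$ is bounded in terms of $\kappa$ alone.

All further changes take place in the band $r_c<r<r_c+\delta$. There we use the conformal coordinates

$$
s:=\arg x,\qquad z:=\log\frac{r_c+\delta}r\in(0,L).
$$

In computations in the band, gradients, divergences and areas refer to $(s,z)$, and $\lambda$ is expressed in the associated orthonormal frame. The Dirichlet integral is unchanged. The integrands of $\mathcal E_t$ and $T_y$ acquire the factor $r\in[r_c,1]$, and the last equation in (2.2) becomes

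$$
u=-r^{-2}\Delta y-r^{-1}(\operatorname{div}\lambda-\lambda\cdot e_2).\tag{3.1}
$$

In these coordinates, $\nabla y^\circ=a_0e_2$ and $\lambda^\circ=e_2$.

### 3.2. Cells, Bars, and Valves

For $k\ge0$, put

$$
\begin{gathered}
\ell_k:=32^{-k}\ell_0,\qquad n_k:=\ell_k^{-8}+1,\qquad\varepsilon_k:=\frac{b_k}{n_k},\qquad b_{k+1}:=\Big(1-\frac2{n_k}\Big)\varepsilon_k,\\
a_k:=\Big(\frac{b_k}{\ell_k}\Big)^2,\qquad\theta_k:=\frac{a_{k+1}}{a_k}.
\end{gathered}
$$

Each $n_k$ is an odd integer, and

$$
n_k^{-2}\le\theta_k\le32^2n_k^{-2}<\tfrac1{64},\qquad c\,a_{k+1}\ell_k^2\le\varepsilon_k^2\le C\,a_{k+1}\ell_k^2.\tag{3.2}
$$

A *cell of level $k$* is a rectangle $R=(s_R-3\ell_k,s_R+3\ell_k)\times I_R$ with $|I_R|=b_k$. The cells of level $0$ are obtained by cutting $(-3\ell_0,3\ell_0)\times(0,L)$ into $L/b_0$ such rectangles.

Given a cell $R$ of level $k$, divide $I_R$ into $n_k$ *rows* of length $\varepsilon_k$. To each row $(z_0,z_0+\varepsilon_k)$, we assign a center $s_0$ and a half-width $d$ as follows.

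- The first, the middle and the last row are *bar rows*. For them, $s_0=s_R$ and $d=\ell_k$.
- The other rows are *valve rows*. For them, $d=3\ell_{k+1}$, with $s_0=s_-$ below the middle row and $s_0=s_+$ above it.

We consider two versions of the construction:

$$
\text{staggered: }\ s_\pm=s_R\pm\ell_k/2,\qquad\qquad\text{aligned: }\ s_\pm=s_R.
$$

The *block* and the *core* of a row are, respectively,

$$
(s_0-2d,s_0+2d)\times(z_0,z_0+\varepsilon_k),\qquad(s_0-d,s_0+d)\times\Big(z_0+\frac{\varepsilon_k}{n_k},\,z_0+\varepsilon_k-\frac{\varepsilon_k}{n_k}\Big).
$$

The cells of level $k+1$ are the valve cores of level $k$. In the aligned version, all cells are centered at $s=0$.

Let $L_k$ be the sum of the heights of all cells of level $k$. Then $L_{k+1}=(1-3/n_k)(1-2/n_k)L_k$, so that $L/2\le L_k\le L$. The cells of level $k$ therefore have total area at most $6\ell_k$. Their bar blocks have total area at most $12\ell_k/n_k$.

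Fix $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Choose $\beta_k\in C_c^\infty(0,1)$ such that

$$
\beta_k(\zeta)=\tfrac12-\zeta\ \text{ on }[n_k^{-1},1-n_k^{-1}],\qquad\beta_k'\ge-1,\qquad|\beta_k^{(i)}|\le Cn_k^i\quad(0\le i\le3).
$$

It suffices to multiply $\frac12-\zeta$ by a cut-off function that increases near $0$ and decreases near $1$. On each block of level $k$, define

$$
y_k:=a_k\varepsilon_k\Big(1-\theta_k^{\,\psi((s-s_0)/d)}\Big)\,\beta_k\Big(\frac{z-z_0}{\varepsilon_k}\Big),\qquad\sigma_k:=\frac{\partial_sy_k}{a_k+\partial_zy_k},
$$

and extend both functions by zero. Since $\beta_k'\ge-1$, we have

$$
a_k+\partial_zy_k\ge a_k\theta_k^{\psi}\ge a_{k+1},\qquad|\partial_sy_k|\le Ca_k\theta_k^\psi\,\frac{\varepsilon_k}{\ell_k}|\log\theta_k|.
$$

Thus $\sigma_k$ is smooth, and (3.2) gives

$$
\sigma_k^2\le Ca_{k+1}\log^2\ell_k\le Ca_k.\tag{3.3}
$$

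On every core, $a_ke_2+\nabla y_k=a_{k+1}e_2$ and $\sigma_k=0$. By induction, $y^\circ+\sum_{j<k}y_j$ has the gradient $a_ke_2$ on every cell of level $k$. Moreover, at each point at most one of the functions $\sigma_k$ is nonzero. We set

$$
\bar y:=y^\circ+\sum_ky_k,\qquad\sigma:=\sum_k\sigma_k,\qquad\lambda:=\frac{(\sigma,1)}{\sqrt{1+\sigma^2}}
$$

in the band, and $(\bar y,\lambda):=(y^\circ,\lambda^\circ)$ outside it. By (3.3), we may assume $|\sigma|\le\frac12$. The load $\bar u$ is defined by the last equation in (2.2).

### 3.3. Regularity of the Load and the State

**Proposition 3.2.** *In both versions, the following statements hold.*

1. *We have $\bar u\in C^{0,\gamma}(\overline\Omega)$ and $\bar y\in C^{2,\gamma}(\overline\Omega)$ for all $\gamma\in(0,1)$.*
2. *We have $\bar u=\kappa$ where $|r-r_c|\ge2\delta$, and $\|\bar u\|_{L^\infty}$ is bounded in terms of $\kappa$ alone.*
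3. *The triple $(\bar u,\bar y,\lambda)$ satisfies (2.2), so $\bar y=S(\bar u)$. The associated cone is the subspace*
$$
\mathcal K(\bar y)=\{v\in V_{\bar y}:\nabla v=0\text{ a.e. in }\Omega_0\}.
$$

*Proof.* The denominator of $\sigma_k$ is at least $a_kn_k^{-2}$, and $1/d\le Cn_k$. Differentiating the defining formulas therefore gives

$$
|\nabla^iy_k|\le Cb_k^{3-i}n_k^C\quad(i\le3),\qquad|\partial_s^i\partial_z^j\sigma_k|\le Cb_k^{1-j}n_k^C\quad(i+j\le2).
$$

Let $\lambda_k:=(\sigma_k,1)/\sqrt{1+\sigma_k^2}$. Then $\lambda-e_2=\sum_k(\lambda_k-e_2)$ with uniform convergence. By (3.1), $\bar u=u^\circ+\sum_ku_k$ in the sense of distributions, where

$$
u_k=-r^{-2}\Delta y_k-r^{-1}\left(\frac{\partial_s\sigma_k-\sigma_k\partial_z\sigma_k}{(1+\sigma_k^2)^{3/2}}+1-\frac1{\sqrt{1+\sigma_k^2}}\right).
$$

The above bounds imply $|u_k|\le Cb_kn_k^C$ and $|\nabla u_k|\le Cn_k^C$. Here we use that the only derivative of $\sigma_k$ of order $b_k^{-1}$, namely $\partial_z^2\sigma_k$, is multiplied by $\sigma_k$. Interpolation yields

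$$
\|u_k\|_{C^{0,\gamma}}+\|y_k\|_{C^{2,\gamma}}\le Cb_k^{1-\gamma}n_k^C.
$$

Now $b_k\le b_0\prod_{j<k}n_j^{-1}\le b_0\,32^{-4k(k-1)}$, whereas $n_k\le2\ell_0^{-8}32^{8k}$. Hence both series converge for every $\gamma<1$. For small $b_0$, we also obtain $\|\bar u-u^\circ\|_{L^\infty}\le1$. This proves the first two statements.

The points that lie in the closure of a cell of every level form a compact null set $Z$. Near any other point of the band, the sums are finite, $\partial_z\bar y>0$, and $\lambda=\nabla\bar y/|\nabla\bar y|$. Thus (2.2) holds, and $\{\nabla\bar y=0\}$ coincides with $\Omega_0$ up to a null set. Since $|\lambda|<1$ in $\Omega_0$, the formula for the cone follows. $\square$

We record three consequences of the construction. Let $R$ be a cell of level $k$.

- Outside the blocks of $R$, we have $\nabla\bar y=a_ke_2$ on $R$. On its bar cores, we have $\nabla\bar y=a_{k+1}e_2$.
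- On the blocks of $R$, with the valve cores removed, we have $|\nabla\bar y|\ge a_{k+1}$ and $\sigma=\sigma_k$.
- The functions $y_j$ with $j\ge k$ vanish on $\partial R$, so that

$$
\int_{I_R}\partial_z\bar y(s,z)\,dz=a_kb_k\qquad\text{for }|s-s_R|<3\ell_k.\tag{3.4}
$$

## 4. Estimates at Two Families of Scales

From now on, $\mathcal E_t$ and $T:=T_{\bar y}$ refer to $(\bar y,\lambda)$. We compare the decreasing null sequences

$$
t_k:=\ell_ka_k\qquad\text{and}\qquad\tau_k:=a_{k+1}/\ell_k.
$$

For a cell $R$ of level $k$, let $\rho_R(s)$ be the indicator function of $\{|s-s_R|<\ell_k\}$, divided by $2\ell_k$. The total mean drop of $v\in H_0^1(\Omega)$ across the cells of level $k$ is

$$
D_k(v):=-\sum_{R\text{ of level }k}\int_R\rho_R\,\partial_zv\,ds\,dz.
$$

### 4.1. Scales at Which the Drop Is Blocked

Throughout this subsection, we consider $t>0$ and $v\in H_0^1(\Omega)$ with

$$
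\|v\|\le1,\qquad\mathcal E_t(v)\le1,\tag{4.1}
$$

and we write $\eta:=\nabla\bar y+t\nabla v$.

**Lemma 4.1.** *There are functionals $N_k,B_k\in H^{-1}(\Omega)$ with*

$$
D_k=D_{k+1}+N_k-B_k,\qquad\|N_k\|_*\le C\ell_k^3.\tag{4.2}
$$

*If (4.1) holds and $t\le\tau_k$, then $|B_k(v)|\le C\ell_k^{3/4}$. In the aligned version, these conditions also imply*

$$
|D_k(v)-D_{k+2}(v)|\le C\ell_k^{3/4}.\tag{4.3}
$$

*Proof.* Fix a cell $R$ of level $k$ and number its bar rows by $i=1,2,3$ from below. Let $\omega_i(z)$ be a smooth nondecreasing step from $0$ to $1$ such that $\omega_i'$ is supported in the $z$-interval of the $i$-th bar core, $|\omega_i'|\le C/\varepsilon_k$ and $|\omega_i''|\le C/\varepsilon_k^2$. Put $\varphi_-:=\omega_1-\omega_2$ and $\varphi_+:=\omega_2-\omega_3$.

Let $\rho_\pm$ be the weight $\rho_{R'}$ shared by the upper or lower valve cores $R'\subset R$, respectively. The function

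$$
P_\pm(s):=\int_{-\infty}^s(\rho_R-\rho_\pm)
$$

satisfies $|P_\pm|\le1$ and vanishes for $|s-s_R|\ge\ell_k$. Two integrations by parts give

$$
\int(\rho_R-\rho_\pm)\varphi_\pm\,\partial_zv\,ds\,dz=\int P_\pm\varphi_\pm'\,\partial_sv\,ds\,dz.
$$

Let $G_\pm$ be the union of the $z$-intervals of the upper or lower valve cores. The identity in (4.2) now holds with

$$
B_k(v):=\sum_R\int_R(P_-\varphi_-'+P_+\varphi_+')\,\partial_sv\,ds\,dz,\tag{4.4}
$$

$$
N_k(v):=-\sum_R\int_R\Big(\rho_R(1-\varphi_--\varphi_+)+\sum_\pm\rho_\pm(\varphi_\pm-1_{G_\pm})\Big)\partial_zv\,ds\,dz.
$$

The coefficient in $N_k$ is bounded by $C/\ell_k$. In each cell, it vanishes outside the bar rows and the margins of the valve rows, whose total length is at most $5\varepsilon_k$. Its support therefore has total area at most $C\ell_k/n_k$. This gives $\|N_k\|_*\le C(n_k\ell_k)^{-1/2}\le C\ell_k^3$.

The coefficient in $B_k$ is bounded by $C/\varepsilon_k$ and vanishes outside the union $U_k$ of the bar cores of level $k$. On $U_k$, we have $\lambda=e_2$ and $\eta=a_{k+1}e_2+t\nabla v$. Lemma A.1(a), the Cauchy–Schwarz inequality and $|U_k|\le C\ell_k/n_k$ yield

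$$
\Big(\int_{U_k}|\partial_sv|\Big)^2\le C\,\mathcal E_t(v)\int_{U_k}|\eta|\le C\Big(a_{k+1}\frac{\ell_k}{n_k}+t\sqrt{\frac{\ell_k}{n_k}}\Big).
$$

For $t\le\tau_k$, we conclude from (3.2) that

$$
|B_k(v)|^2\le C\Big(\frac1{n_k\ell_k}+\frac t{a_{k+1}}\,\ell_k^{-3/2}n_k^{-1/2}\Big)\le C\ell_k^{3/2}.
$$

In the aligned version, repeat the argument with both $\rho_\pm$ replaced by the weight of the cells of level $k+2$, and with $G_\pm$ replaced by the corresponding unions of their $z$-intervals. The new weight is still bounded by $C/\ell_k$. The part of $I_R$ not covered by these intervals has length at most $5\varepsilon_k+5b_k/n_{k+1}\le10\varepsilon_k$. Both estimates thus remain valid, and only bars of level $k$ occur in them. This proves (4.3). $\square$

**Proposition 4.2.** *Let (4.1) hold and let $m\ge0$. Then*

$$
D_m(v)\le C\ell_m^{3/4}
$$

*in each of the following cases:*

1. *$t=\tau_k$ for some $k\ge m$;*
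2. *the construction is aligned and $0<t\le\tau_m$.*

*Proof.* We have $-t\,\partial_zv=\partial_z\bar y-\eta\cdot e_2$. By (3.4) and Lemma A.1(c), every level $j$ satisfies

$$
D_j(v)\le\frac{a_j}t+C\frac t{\ell_j}.\tag{4.5}
$$

Note also that $\tau_k/\ell_k\le C\ell_k$ by (3.2).

In the first case, Lemma 4.1 applies at the levels $m,\dots,k$. It gives $D_m(v)\le D_{k+1}(v)+C\ell_m^{3/4}$. By (4.5), $D_{k+1}(v)\le C\ell_k$.

In the second case, choose $k\ge m$ with $\tau_{k+1}<t\le\tau_k$. Apply (4.2) at the levels $m,\dots,k-1$ and (4.3) at level $k$. This gives $D_m(v)\le D_{k+2}(v)+C\ell_m^{3/4}$. Since $a_{k+2}/t\le\ell_{k+1}$, estimate (4.5) yields $D_{k+2}(v)\le C\ell_k$. $\square$

### 4.2. Scales at Which the Drop Can Pass

Consider the radial function

$$
v^*:=\tfrac14\big(\max\{r,r_0\}^2-1\big).
$$

In the band, $v^*=W(z)$ with $W(z):=\frac14((r_c+\delta)^2e^{-2z}-1)$. Since $W'=-r^2/2$ there,

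$$
D_k(v^*)\ge D_*:=r_c^2L/4>0\qquad\forall k\ge0.\tag{4.6}
$$

**Proposition 4.3.**

1. *In both versions, $v^*\in\mathcal K(\bar y)$ and $T(v^*,v^*)\le C\ell_0\log^2\ell_0$.*
2. *In the staggered version, there are $w_k\in H_0^1(\Omega)$, defined for all large $k$, such that*
$$
\|w_k-v^*\|\to0,\qquad\nabla w_k=0\text{ in }\Omega_0,\qquad\mathcal E_{t_k}(w_k)\le C\ell_0\log^2\ell_0.
$$

*Proof.* The integrand of $T(v^*,v^*)$ vanishes outside $\{\sigma\ne0\}$. On $\{\sigma_j\ne0\}$, it is at most $C\sigma_j^2/a_{j+1}\le C\log^2\ell_j$ by (3.3). This set has area at most $6\ell_j$. Summation over $j$ proves the first statement.

For the second, write $t=t_k$. We first cut $v^*$ off near the plug. Let $r_t$ be the largest radius with $\alpha(r_t)\le t$. Then $r_t\to r_0$, so $r_t<r_c$ for large $k$. Outside the cells of level $k$, put

$$
w_k:=\tfrac14\big(\max\{r,r_t\}^2-1\big).
$$

Now let $R$ be a cell of level $k$. Let $\Xi_-(z)$ be the continuous, piecewise affine function on $I_R$ that equals $z$ at both endpoints and has

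- slope $-1$ on the bar rows,
- slope $0$ on the lower valve rows,
- slope $2(n_k+3)/(n_k-3)\le3$ on the upper valve rows.

Define $\Xi_+$ by exchanging the lower and upper valve rows. Choose Lipschitz functions $\xi_\pm(s)\ge0$ with $\xi_-+\xi_+\le1$ and $|\xi_\pm'|\le C/\ell_k$. In terms of the variable $(s-s_R)/\ell_k$, we require that $\xi_-=1$ on $[-2,-\frac14]$, that $\xi_+=1$ on $[\frac14,2]$, that $\xi_-+\xi_+=1$ on $[-2,2]$, and that both vanish at $\pm3$. On $R$, put

$$
\Xi:=\xi_-\Xi_-+\xi_+\Xi_++(1-\xi_--\xi_+)z,\qquad w_k:=W(\Xi).
$$

Since $\Xi=z$ on $\partial R$, the function $w_k$ is Lipschitz on $\Omega$. On $R$, we have

$$
|\partial_zw_k|\le C,\qquad|\partial_sw_k|\le Cb_k/\ell_k=C\sqrt{a_k}.
$$

As the cells have total area at most $6\ell_k$, it follows that $w_k\to v^*$ in $H_0^1(\Omega)$. Because $6\ell_{k+1}<\ell_k/4$, the function $w_k$ is constant on each valve block of level $k$. On each bar block of level $k$, we have $\partial_zw_k=-W'(\Xi)\ge c$.

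It remains to estimate $\mathcal E_t(w_k)$. Set $\eta:=\nabla\bar y+t\nabla w_k$. Outside the cells of level $0$, the vector $\eta$ vanishes in the plug and is a nonnegative multiple of the unit vector $\lambda$ elsewhere, by the choice of $r_t$. The integrand therefore vanishes there. Inside these cells, Lemma A.1(b) bounds the integrand, including the factor $t^{-2}$, by

$$
C\,\frac{|\partial_sw_k|^2+\sigma^2}{\lambda\cdot\eta}\tag{4.7}
$$

wherever $\lambda\cdot\eta>0$. We distinguish four regions.

*Outside the cells of level $k$.* Here $\partial_sw_k=0$ and $|\nabla\bar y|\ge a_k\ge t$, so $\lambda\cdot\eta\ge|\nabla\bar y|/2$. As in the first part of the proof, the contribution is at most $C\ell_0\log^2\ell_0$.

*Inside the cells of level $k$, outside their blocks.* Here $\sigma=0$ and $\lambda\cdot\eta\ge a_k-C\ell_ka_k\ge a_k/2$. Thus (4.7) is bounded by $C$, and the contribution is at most $C\ell_k$.

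*On the valve blocks of level $k$.* Here $\nabla w_k=0$, so the integrand vanishes. This region contains all deeper levels.

*On the bar blocks of level $k$.* For small $a_0$, the bounds on $\nabla w_k$ give $\lambda\cdot\nabla w_k\ge c$, and hence $\lambda\cdot\eta\ge ct$. By (3.3), expression (4.7) is at most $Ca_k/t=C/\ell_k$. The contribution is at most $C/n_k$.

Adding the four contributions proves the claim. $\square$

## 5. Application to Sensitivity Analysis and Optimal Control

### 5.1. Directional Differentiability

We lower the load uniformly and write

$$
v_t:=\frac{S(\bar u-t)-\bar y}t,\qquad q(t):=\langle-1,v_t\rangle=\frac{Q(\bar u)-Q(\bar u-t)}t.
$$

**Lemma 5.1.** *In both versions,*

$$
\limsup_{k\to\infty}q(\tau_k)\le\|v^*\|^2-c\ell_0^{1/4}.\tag{5.1}
$$

*In the aligned version, the same bound holds for $\limsup_{t\searrow0}q(t)$. In the staggered version,*

$$
\liminf_{k\to\infty}q(t_k)\ge\|v^*\|^2-C\ell_0^{1/2}|\log\ell_0|.\tag{5.2}
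$$

*Proof.* In Cartesian coordinates, every $v\in H_0^1(\Omega)$ satisfies

$$
\langle-1,v\rangle=\int_\Omega\frac x2\cdot\nabla v\,dx=(v^*,v)+\int_{\Omega_0}\frac x2\cdot\nabla v\,dx.\tag{5.3}
$$

In particular, $\|1\|_*^2\le\pi/8<1$, so $v_t$ satisfies (4.1) by (2.6). Since $\nabla\bar y=0$ in $\Omega_0$,

$$
\int_{\Omega_0}(1-|\lambda|)|\nabla v_t|\,dx\le t\,\mathcal E_t(v_t)\le t.
$$

The weight $1-|\lambda|$ is continuous and positive in $\Omega_0$, and $\nabla v_t$ is bounded in $L^2$. It follows that $\nabla v_t\to0$ in $L^1(\Omega_0)$. Hence $q(t)=(v^*,v_t)+o(1)$. Together with $\|v_t\|^2\le q(t)$ from (2.6), this gives

$$
q(t)\le\|v^*\|^2-\|v^*-v_t\|^2+o(1).\tag{5.4}
$$

The value $D_0(w)$ is the difference of the means of $w$ over two arcs of angle $2\ell_0$ on the circles that bound the band. The traces on these circles map $H_0^1(\Omega)$ continuously into $L^8$. Hölder's inequality thus gives $|D_0(w)|\le C\ell_0^{-1/8}\|w\|$. For the values of $t$ covered by Proposition 4.2 with $m=0$, we obtain from (4.6) that

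$$
C\ell_0^{-1/8}\|v^*-v_t\|\ge D_*-C\ell_0^{3/4}\ge D_*/2.
$$

Inserting this in (5.4) proves both upper bounds.

In the staggered version, compare $v_{t_k}$ with $w_k$ in (2.5) and complete the square by means of (5.3). This yields

$$
\tfrac12\|v_{t_k}-v^*\|^2\le\tfrac12\|w_k-v^*\|^2+\mathcal E_{t_k}(w_k)+o(1)\le C\ell_0\log^2\ell_0+o(1).
$$

Since $q(t_k)=(v^*,v_{t_k})+o(1)$, estimate (5.2) follows. $\square$

**Theorem 5.2 (Failure of Directional Differentiability).** *Let $\Omega$ be the unit disc, let $\kappa>2$, and let $\delta>0$ be as in Assumption 3.1. There is a load $\bar u$ with the properties in Proposition 3.2 such that*

$$
\liminf_{t\searrow0}\frac{Q(\bar u)-Q(\bar u-t)}t<\limsup_{t\searrow0}\frac{Q(\bar u)-Q(\bar u-t)}t.
$$

*For every $h$ in an $H^{-1}(\Omega)$-neighborhood of $-1$, the quotients $(S(\bar u+th)-S(\bar u))/t$ do not converge as $t\searrow0$, not even weakly in $L^1(\Omega)$.*

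*Proof.* Use the staggered version. For small $\ell_0$, the right-hand side of (5.1) is strictly less than that of (5.2), which proves the first claim. The map $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is nonexpansive, so replacing $-1$ by $h$ changes the integral of each quotient by at most $\|h+1\|_*$. This proves the second claim. $\square$

### 5.2. Strong Stationarity

**Theorem 5.3 (Failure of Strong Stationarity).** *Let $\Omega$, $\kappa$ and $\delta$ be as in Theorem 5.2. There is a load $\bar u$ with the properties in Proposition 3.2 for which both of the following statements hold.*

1. *There is a convex, continuously Fréchet-differentiable $J:H_0^1(\Omega)\times L^2(\Omega)\to\mathbb R$ such that $\bar u$ is the unique global minimizer of (P), but (2.4) has no solution at $\bar u$.*
2. *There is a $u_d\in L^2(\Omega)$ such that, for $J(y,u)=-\int_\Omega y\,dx+\frac12\|u-u_d\|_{L^2}^2$, the system (2.4) has a solution at $\bar u$, but*
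$$
\limsup_{t\searrow0}\frac{f(\bar u-t)-f(\bar u)}t<0.
$$

*Proof.* We use the aligned version and abbreviate $A:=A(\bar y)$. Steps 1–3 prove the first statement, and Step 4 proves the second.

*Step 1: The adjoint state.* Consider a cell of level $k$, with the notation from the proof of Lemma 4.1. The functions $P_\pm$ coincide with one odd function $P$, so the coefficient in (4.4) is $P(\omega_1'-\omega_3')$. Since $P$ is odd, $\Pi(s):=\int_{-\infty}^sP$ vanishes for $|s|\ge\ell_k$ and satisfies $|\Pi|\le\ell_k$. Define

$$
p_k:=\frac{a_{k+1}}r\,\Pi(s)\,\big(\omega_1'(z)-\omega_3'(z)\big)
$$

on every cell of level $k$, and $p_k:=0$ elsewhere. This function is Lipschitz and vanishes outside the union $U_k$ of the bar cores. On $U_k$, we have $\nabla\bar y=a_{k+1}e_2$. Therefore

$$
T(p_k,v)=\int_{U_k}r\,\frac{\partial_sp_k\,\partial_sv}{a_{k+1}}\,ds\,dz=B_k(v).\tag{5.5}
$$

By (3.2), we have $|\partial_zp_k|\le C/\ell_k$ and $|\partial_sp_k|^2/a_{k+1}\le C/\ell_k^2$. As $|U_k|\le C\ell_k/n_k$, this implies $\|p_k\|_{V_{\bar y}}\le C\ell_k^3$. We may thus define

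$$
p:=\sum_kp_k\in\mathcal K(\bar y),\qquad g:=-\Delta p-D_0+\sum_kN_k\in H^{-1}(\Omega).
$$

Summing (4.2) gives, for all $m$ and all $v\in H_0^1(\Omega)$,

$$
\Big|\langle g,v\rangle-\sum_{k<m}\big((p_k,v)+B_k(v)\big)+D_m(v)\Big|\le C\ell_m^3\|v\|.\tag{5.6}
$$

Take $v=v^*\in V_{\bar y}$ and let $m\to\infty$. By (5.5) and (4.6),

$$
\langle g-Ap,v^*\rangle=-\lim_{m\to\infty}D_m(v^*)\le-D_*<0.\tag{5.7}
$$

*Step 2: A first-order inequality for the solution map.* Let $u\in H^{-1}(\Omega)$ with $u\ne\bar u$, and put

$$
t:=\|u-\bar u\|_*,\qquad h:=\frac{u-\bar u}t,\qquad v:=\frac{S(u)-\bar y}t.
$$

Then (4.1) holds by (2.6). Let $\tilde\lambda$ be a field that satisfies (2.2) together with $u$ and $S(u)$. We subtract the equations in (2.2) for $u$ and $\bar u$ and test with $p_k$. This gives

$$
\langle h,p_k\rangle=(p_k,v)+\int_{U_k}r\,\frac{\tilde\lambda-e_2}t\cdot\nabla p_k\,ds\,dz.
$$

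Apply Lemma A.1(d) with $\zeta=t\nabla v/a_{k+1}$ and use (5.5). We obtain

$$
\big|\langle h,p_k\rangle-(p_k,v)-B_k(v)\big|\le Ct\,a_{k+1}^{-2}\|\nabla p_k\|_{L^\infty}.
$$

Now combine this with (5.6), the bound $\sum_{k\ge m}\|p_k\|\le C\ell_m^3$, and the second case of Proposition 4.2. For $t\le\tau_m$, it follows that

$$
\langle g,v\rangle-\langle h,p\rangle\ge-C_mt-C\ell_m^{3/4}.
$$

Here $C_m$ depends on $m$ and on the construction, but not on $u$. For all $t$, the left-hand side is at least $-\|g\|_*-\|p\|$. Since $m$ is arbitrary, there is a bounded nondecreasing function $\Gamma\ge0$ with $\Gamma(t)\to0$ as $t\searrow0$ such that

$$
\langle g,S(u)-\bar y\rangle-\langle u-\bar u,p\rangle\ge-\|u-\bar u\|_*\,\Gamma(\|u-\bar u\|_*)\qquad\forall u\in H^{-1}(\Omega).\tag{5.8}
$$

*Step 3: The objective.* We absorb the remainder in (5.8) by the usual construction for regular normals, cf. [12, Theorem 6.11]. Set

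$$
\tilde\Gamma(t):=t+\frac1t\int_t^{2t}\Gamma,\qquad\tilde\Gamma(0):=0,\qquad\Phi(t):=\int_0^{2t}\tilde\Gamma.
$$

The function $\tilde\Gamma$ is continuous and increasing. Hence $\Phi$ is convex, increasing and continuously differentiable, with $\Phi(0)=\Phi'(0)=0$ and $\Phi(t)>t\,\Gamma(t)$ for $t>0$. Consequently,

$$
J(y,u):=\langle g,y\rangle-\int_\Omega pu\,dx+\Phi(\|u-\bar u\|_{L^2})
$$

is convex and continuously Fréchet-differentiable. By (5.8) and $\|\cdot\|_*\le\|\cdot\|_{L^2}$, the load $\bar u$ is the unique global minimizer of (P).

We have $\partial_yJ(\bar y,\bar u)=g$ and $\partial_uJ(\bar y,\bar u)=-p$. The two equations in (2.4) thus force the adjoint state to be $p$ and the multiplier to be $\mu=g-Ap$. Since $v^*\in\mathcal K(\bar y)$, inequality (5.7) contradicts the sign condition on $\mu$.

*Step 4: A solution of the system with a descent direction.* As $\mathcal K(\bar y)$ is a closed subspace of $V_{\bar y}$, there is a unique $\hat p\in\mathcal K(\bar y)$ with

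$$
\langle A\hat p,v\rangle=\langle-1,v\rangle\qquad\forall v\in\mathcal K(\bar y).
$$

Put $u_d:=\bar u+\hat p$. For the objective in the second statement, (2.4) holds with the adjoint state $\hat p$ and with $\mu=-1-A\hat p$. The variational characterization of $\hat p$, identity (5.3) and Proposition 4.3 give

$$
\langle-1,\hat p\rangle\ge2\langle-1,v^*\rangle-\langle Av^*,v^*\rangle\ge\|v^*\|^2-C\ell_0\log^2\ell_0.
$$

On the other hand,

$$
\frac{f(\bar u-t)-f(\bar u)}t=q(t)-\langle-1,\hat p\rangle+\frac\pi2t.
$$

By Lemma 5.1, the upper limit of this expression is at most $-c\ell_0^{1/4}+C\ell_0\log^2\ell_0$. This is negative for small $\ell_0$. $\square$

*Remark 5.4.* The function $\hat p$ solves (2.3) with $h=-1$. Step 4 shows that, at the aligned load, it is not even a weak accumulation point of the difference quotients. The cone $\mathcal K(\bar y)$ is a subspace, so (2.3) predicts a linear derivative. The actual quotients obey the additional one-sided restriction in Proposition 4.2, which concentrates on the null set $Z$.

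*Remark 5.5.* Both examples satisfy the regularity hypothesis of [3, Proposition 3.11], namely $\bar y\in C^{1,1}$ and $\Delta\bar y+\bar u\in L^\infty$. Our theorems show that this hypothesis alone does not suffice. They do not contradict the results of [2, 3], which also impose geometric hypotheses.

## 6. Conclusion

Unlike the obstacle problem, the planar Mosolov problem is not directionally differentiable at every control in $L^2$. Nor is the system (2.4) a necessary optimality condition for every differentiable objective. Both failures occur at loads that are Hölder continuous with every exponent less than one and that lie arbitrarily close in $L^2$ to any constant load above the yield threshold in a circular pipe. A general differentiability theorem therefore needs information beyond this degree of regularity. A stationarity system valid at all $L^2$-controls has to account for restrictions that the almost-everywhere conditions defining $\mathcal K(\bar y)$ do not detect.

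The examples have two limitations. The construction gives no bound on the gradient of the load, so it says nothing about Lipschitz or $H^1$-loads. Moreover, the objective in the first part of Theorem 5.3 is only shown to be of class $C^1$. We do not prove that necessity fails for a quadratic tracking functional.

## Appendix A. Auxiliary Results

**Lemma A.1.** *Let $\lambda,\eta,\nu,\zeta\in\mathbb R^2$ with $|\lambda|=1$ and $|\nu|\le1$. Subscripts denote components.*

- (a) *We have $(\lambda^\perp\cdot\eta)^2\le2|\eta|(|\eta|-\lambda\cdot\eta)$.*
- (b) *If $\lambda\cdot\eta>0$, then $|\eta|-\lambda\cdot\eta\le(\lambda^\perp\cdot\eta)^2/(2\lambda\cdot\eta)$.*
- (c) *If $|\lambda_1|\le\frac12$ and $\lambda_2\ge0$, then $-\eta_2\le2(|\eta|-\lambda\cdot\eta)$.*
- (d) *If $\nu\cdot(e_2+\zeta)=|e_2+\zeta|$, then $|\nu-e_2-\zeta_1e_1|\le C|\zeta|^2$ with an absolute constant $C$.*

*Proof.* Statements (a) and (b) follow from $(|\eta|-\lambda\cdot\eta)(|\eta|+\lambda\cdot\eta)=(\lambda^\perp\cdot\eta)^2$. In (c), only the case $\eta_2<0$ needs attention, and then $\lambda\cdot\eta\le|\eta|/2$. For $|\zeta|\le\frac12$, statement (d) is the Taylor expansion of $\nu=(e_2+\zeta)/|e_2+\zeta|$. For $|\zeta|>\frac12$, its left-hand side is at most $2+|\zeta|\le10|\zeta|^2$. $\square$

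The trace embedding used in Lemma 5.1 follows from the trace theorem into $H^{1/2}$ of a circle [8] and the one-dimensional Sobolev embedding $H^{1/2}\hookrightarrow L^8$.
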